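# Sharp eigenvalue conditions for the global convergence of a reduced quasi-Newton method with arc search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gilbert globalized a reduced quasi-Newton method for equality constrained optimization by a search on the arc $y+\rho t+\rho^a r$, $a>1$. He proved convergence when the reduced matrices and their inverses are bounded. We let the eigenvalues of the $k$-th matrix lie, up to constant factors, between $h_k$ and $1/h_k$, where $(h_k)$ is nonincreasing. Consider problems with bounded derivatives, uniformly regular constraints and an objective bounded from below. We prove that the optimality residual is guaranteed to tend to zero along a subsequence if and only if $\sum h_k^q=\infty$, where $q=\max\{2,a/(a-1)\}$. No search confined to the plane of $t$ and $r$ and to the initial level set of the penalty function can improve on the exponent 2, even for bounded matrices. We also give a nonconvex problem in two variables on which the method, with the BFGS update along the full tangent step, converges to an infeasible point from an open set of initial data.

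**Abbreviated title:** Sharp conditions for an arc search.

**Key words:** Constrained Optimization, Reduced Quasi-Newton Method, Exact Penalty Function, Arc Search, Global Convergence, Lower Bound, BFGS Update.

**Subject classification (AMS):** 65K05, 90C30, 90C53.

## 1. Introduction

Let $f:\omega\to\mathbb R$ and $c:\omega\to\mathbb R^m$, where $\omega\subset\mathbb R^n$ is open and convex and $m<n$. We consider the problem

$$\min\{f(x):c(x)=0\}.\tag{1.1}$$

Let $A(y)$ be the Jacobian matrix of $c$ at $y$, let $A(y)^-$ be a right inverse of it, and let the columns of $Z(y)^-$ be a basis of its null space. The reduced gradient and the multiplier estimate are

$$g(y):=Z(y)^{-T}\nabla f(y),\qquad \lambda(y):=-A(y)^{-T}\nabla f(y).$$

Our convergence results use

*assumption H:*
- $f$ and $c$ are of class $C^2$, with bounded first and second derivatives,
- $f$ is bounded from below,
- $A(y)$ is surjective, and $A(y)^-$ and $Z(y)^-$ are bounded on $\omega$.

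Our examples satisfy more. We call a problem *regular* if H holds with $\omega=\mathbb R^n$, all derivatives of $f$, $c$, $A^-$ and $Z^-$ are bounded, $[A^-\ Z^-]$ has a bounded inverse, and some global solution satisfies the second order sufficient condition. Regular problems satisfy assumptions A and B of Gilbert (1987).

Algorithm RQN of that paper globalizes the local method of Coleman and Conn (1982). From a point $y_k$ and a symmetric positive definite matrix $G_k$ of order $n-m$, it computes

$$\sigma_k:=-G_k^{-1}g(y_k),\qquad t_k:=Z(y_k)^-\sigma_k,\qquad r_k:=-A(y_k)^-c(y_k+t_k).\tag{1.2}$$

(Gilbert writes $r_{k+1}$ for our $r_k$.) Progress is measured by $\Theta:=f+p\|c\|_1$. Set

$$\delta_k:=-g(y_k)^T\sigma_k,\qquad \chi_k:=\|c(y_k)\|_1,\qquad \pi_k:=p-\|\lambda(y_k)\|_\infty .$$

Given $a>1$, $\alpha\in\,]0,1/2[$ and $\beta\in\,]0,1[$, the step-size $\rho_k$ is the first $\rho$ among $1,\beta,\beta^2,\dots$ such that

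$$\Theta(y_k+\rho t_k+\rho^ar_k)\le\Theta(y_k)-\alpha\rho\delta_k-\alpha\rho^a\pi_k\chi_k.\tag{1.3}$$

Then $y_{k+1}:=y_k+\rho_kt_k+\rho_k^ar_k$.

We suppose that all points at which $f$ or $c$ is evaluated lie in $\omega$, that $p$ is fixed, and that $\pi_k\ge\underline p>0$. Fixing $p$ is no restriction asymptotically: $\lambda$ is bounded under H, so Gilbert's rule changes $p$ finitely often. In all our examples $\lambda=0$, and $p$ never needs to be changed.

Theorem 6.2 of Gilbert (1987) gives $\|g(y_k)\|+\chi_k\to0$ when $(G_k)$ and $(G_k^{-1})$ are bounded. He notes that this hypothesis is hard to verify for updated matrices. He also warns, without quantifying it, that the priority given by the arc to the tangent step may do harm. We address both points.

Without constraints, boundedness can be replaced by the divergence of a series. For line searches this goes back to Zoutendijk (1970): if $h_kI\le G_k\le I$, then $\sum h_k=\infty$ gives $\liminf\|g(y_k)\|=0$. For trust regions, see Powell (1984), Toint (1988) and Diouane, Habiboullah and Orban (2024). With constraints, Byrd and Nocedal (1991) dispense with bounds on reduced BFGS matrices, but they use a straight search line and a uniform convexity hypothesis. We know of no such series condition for the arc in (1.3).

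The condition turns out to be

$$\sum_k h_k^{\,q}=\infty,\qquad q:=\max\Big\{2,\frac a{a-1}\Big\}.\tag{1.4}$$

*Section 2* shows that it gives $\liminf(\|g(y_k)\|+\chi_k)=0$ when the eigenvalues of $G_k$ lie between constant multiples of $h_k$ and $1/h_k$. *Section 3* shows that it is necessary for nonincreasing $(h_k)$. This holds even for bounded matrices, on one fixed problem with a single stationary point.

In *Section 4* we allow any search in the plane $y_k+\operatorname{span}(t_k,r_k)$ that keeps $\Theta$ at or below its initial value. The condition $\sum h_k^2=\infty$ remains necessary, so the arcs with $a\ge2$ are optimal in this class. With a third vector, feasibility is reached for arbitrary positive definite matrices.

*Section 5* concerns matrices generated by the BFGS formula. That formula is known to fail on nonconvex unconstrained problems in two or more variables (Dai (2002, 2013), Mascarenhas (2004), Diao (2026)). Our example, for the update along the full tangent step, has one degree of freedom. Its iterates converge to an infeasible point, and they do so for an open set of initial data.

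Norms without a subscript are Euclidean. The letter $C$ denotes positive constants independent of $k$ and of the matrices.

## 2. A sufficient condition for global convergence

Let $b:=\min\{1,a-1\}$, so that $q=1+1/b$. The step-size can be as small as $h_k^{1/b}$, so the last term of (1.3) only guarantees a decrease of order $h_k^{a/b}\chi_k$. The next lemma replaces $a/b$ by $q$, which is smaller when $a>2$. Its proof refines Lemma 6.1 of Gilbert (1987) by using two rejected trials instead of one.

**Lemma 2.1.** *Suppose that assumption H holds and that $h_kI\le G_k\le M_kI$, with $0<h_k\le1$. Then the search (1.3) terminates and*

$$\Theta(y_k)-\Theta(y_{k+1})\ge\frac1C\Big(h_k^q\chi_k+\frac{h_k^{q-1}}{M_k}\|g(y_k)\|^2\Big).\tag{2.1}$$

*The constant depends only on the problem, on the parameters of the algorithm and on an upper bound for $\Theta(y_0)$.*

**Proof.** Since $p\chi_k\le\Theta(y_0)-\inf f$, the sequence $(\chi_k)$ is bounded. Introduce

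$$s_k:=-A(y_k)^-c(y_k)\tag{2.2}$$

and drop the subscript $k$. From $A(y)t=0$ and the bounds on both derivatives of $c$, we get $\|r-s\|\le C\min\{\|t\|,\|t\|^2\}$.

Let $x=y+\rho t+\tau s+\tau'(r-s)$, with $\rho,\tau,\tau'\in[0,1]$. We have $f'(y)t=-\delta$, $f'(y)s=\lambda(y)^Tc(y)$ and $A(y)s=-c(y)$. Taylor's theorem therefore gives

$$\Theta(x)\le\Theta(y)-\rho\delta-\tau\pi\chi+C\big((\rho^2+\tau')\|t\|^2+\tau^2\chi^2\big).\tag{2.3}$$

Take $\tau=\tau'=\rho^a$. If $\rho$ is rejected by (1.3), then

$$(1-\alpha)(\rho\delta+\rho^a\underline p\chi)<C(\rho^{1+b}\|t\|^2+\rho^{2a}\chi^2).$$

As $\chi$ is bounded, the last term can be absorbed in the left hand side when $\rho\le\rho_*$, where $\rho_*$ is a fixed small power of $\beta$. Every rejected $\rho\le\rho_*$ thus satisfies

$$\rho\delta+\rho^a\chi<C\rho^{1+b}\|t\|^2.\tag{2.4}$$

Since $\delta=\sigma^TG\sigma\ge h\|t\|^2/C$, this forces $\rho^b\ge h/C$. So the search terminates with $\rho_k\ge h^{1/b}/C$, and $\Theta$ decreases by at least $h^{1/b}\delta/C$. The bound $\delta\ge\|g\|^2/M$ gives the second term of (2.1).

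For the first term there are two cases. If $\rho_k\ge\rho_*$, the decrease is at least $\alpha\rho_*^a\underline p\chi$. Otherwise $\rho_*$ itself has been rejected, and (2.4) gives $\|t\|^2\ge\chi/C$. Then $\delta\ge h\chi/C$, and the decrease is at least $h^{1+1/b}\chi/C$. $\square$

**Theorem 2.2.** *Under the hypotheses of Lemma 2.1,*

$$\sum_k\Big(h_k^q\chi_k+\frac{h_k^{q-1}}{M_k}\|g(y_k)\|^2\Big)\le C.\tag{2.5}$$

*Hence (1.4) implies $\liminf\chi_k=0$, whatever the $M_k$. If in addition $(h_kM_k)$ is bounded, then*

$$\liminf_{k\to\infty}\big(\|g(y_k)\|+\chi_k\big)=0.\tag{2.6}$$

**Proof.** Sum (2.1) and use the lower bound on $\Theta$. When $(h_kM_k)$ is bounded, (2.5) gives $\sum h_k^q(\chi_k+\|g(y_k)\|^2)<\infty$. $\square$

For constant $h_k$ and $M_k$, (2.5) gives back the convergence of the whole sequence of residuals.

## 3. Necessity of the condition

The following lemma lets us prescribe steps instead of matrices. The matrix used is a scaled memoryless BFGS matrix.

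**Lemma 3.1.** *Let $g,\sigma\in\mathbb R^2$ satisfy $\delta:=-g^T\sigma>0$. There is a symmetric matrix $G$ with $G\sigma=-g$ and*

$$\frac{\delta}{2\|\sigma\|^2}I\le G\le\frac{2\|g\|^2}{\delta}I.$$

**Proof.** Take $G=gg^T/\delta+(\|g\|^2/\delta)(I-\sigma\sigma^T/\|\sigma\|^2)$. Its trace is $2\|g\|^2/\delta$ and its determinant is $\|g\|^2/\|\sigma\|^2$. Both eigenvalues lie between $\det G/\operatorname{tr}G$ and $\operatorname{tr}G$. $\square$

Set $\theta:=1-(1-\alpha)\sqrt\beta\in\,]0,1[$. For $(u,v)\in\mathbb R^2\times\mathbb R$, consider

$$f(u,v)=\varphi(u),\qquad c(u,v)=\big(v-\eta(u)\big)/p.\tag{3.1}$$

Here $\varphi$ and $\eta$ are $C^\infty$ functions with bounded derivatives such that:
- $\varphi(u)=\|u\|^2/2$ and $\eta(u)=\theta\|u\|^2/2$ for $\|u\|\le1$,
- $\varphi$ is radial, with positive radial derivative for $u\ne0$,
- $\eta(u)=1$ for $\|u\|\ge2$.

We take $A^-=(0,0,p)^T$ and $Z^-\sigma=(\sigma,\nabla\eta(u)^T\sigma)$. Then $\lambda=0$ and $g=\nabla\varphi$. The problem is regular, and its only stationary point is the origin.

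**Theorem 3.2.** *There is $S_*>0$, depending only on $a$, $\alpha$ and $\beta$, with the following property. Let $N\le\infty$, and let $(\ell_k)$ be a positive nonincreasing sequence such that*

$$S:=\ell_0+\sum_{k<N}\ell_k^q\le S_*.$$

*Then there are a point $y_0$, with $\|y_0\|\le1$ and $c(y_0)=1/(4p)$, and matrices with $(\beta/40)\ell_kI\le G_k\le2I$, for which algorithm RQN applied to (3.1) gives*

$$c(y_k)\ge c(y_0)/2\qquad\text{for all }k\le N.$$

*If $N=\infty$, the sequence $(y_k)$ converges to an infeasible point.*

**Proof.** We use many steps that make almost no progress, and a few that control the size of the reduced gradient.

Write $e:=\|u\|^2$ and $z:=v-\eta(u)$. Suppose that the current point satisfies

$$0<e\le e_*,\qquad 1/8\le z\le3/8,\tag{3.2}$$

where $e_*\le1/36$ is a small constant. Then $g=u$ and $\Theta=e/2+z<1/2$.

*The acceptance test.* Let $\|\sigma\|\ge3$, so that $\eta(u+\sigma)=1$. Then $t=(\sigma,-\theta\delta)$ and $r=(0,R)$, where

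$$R=1-z-\theta e/2+\theta\delta\in[1/2,\,1+\delta].$$

A trial with $\|u+\rho\sigma\|>1$ has $\Theta>1/2$ and is rejected. At any other trial,

$$e(\rho)=e-2\rho\delta+\rho^2\|\sigma\|^2,\qquad z(\rho)=z+\rho^aR-\theta\rho^2\|\sigma\|^2/2.$$

Since $|z(\rho)|\ge z(\rho)$, acceptance implies

$$\frac{\sqrt\beta}2\rho\|\sigma\|^2+\rho^{a-1}\frac{R+\alpha z}{1-\alpha}\le\delta.\tag{3.3}$$

Conversely, (3.3) implies acceptance when $e(\rho)\le1$ and $z(\rho)\ge0$. By (3.3), an accepted step satisfies

$$|\Delta e|+|\Delta z|\le C\rho\delta.\tag{3.4}$$

*Slow steps.* Take $\sigma=-u+3u^\perp$, where $u^\perp$ is a unit vector orthogonal to $u$. Then $\delta=e$ and $9\le\|\sigma\|^2\le10$. Lemma 3.1 realizes this step with $(e/20)I\le G\le2I$.

By (3.3), the accepted step-size satisfies both $\rho\le Ce$ and $\rho^{a-1}\le2e$. Hence $\rho\le Ce^{1/b}$, and

$$|\Delta e|+|\Delta z|\le Ce^q.\tag{3.5}$$

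For $e_*$ small, it follows that $|\Delta e|\le e/2$.

*Radial steps.* Fix $\varepsilon\in\,]0,1[$ with $2\sqrt\beta<2-\varepsilon$ and $2+\varepsilon<2/\sqrt\beta$. Let $\xi=2\pm\varepsilon$, let $\hat\rho$ be the power of $\beta$ in $]\beta e,e]$, and take $G=(\hat\rho/\xi)I$. Then

$$(\beta e/3)I\le G\le I,\qquad\|\sigma\|\ge e^{-1/2}\ge3,\qquad\delta=\xi e/\hat\rho\in[1,3/\beta].$$

After division by $\delta$, (3.3) reads

$$\frac{\sqrt\beta\,\xi}2\,\frac\rho{\hat\rho}+\rho^{a-1}\frac{R+\alpha z}{(1-\alpha)\delta}\le1.$$

For $\rho\ge\hat\rho/\beta$, the first term exceeds 1. For $\rho=\hat\rho$, it is a constant less than 1, and the second term is at most $Ce_*^{a-1}$. Moreover $e(\hat\rho)\le4e\le1$ and $z(\hat\rho)\ge z-9e/2\ge0$.

So, for $e_*$ small, the accepted step-size is $\hat\rho$, and $e$ is multiplied by $(1\pm\varepsilon)^2$. We call this step an *expansion* or a *contraction*, according to the sign. By (3.4),

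$$|\Delta z|\le Ce\le C|\Delta e|.\tag{3.6}$$

*The choice of the matrices.* Let $L:=(1+\varepsilon)^2/(1-\varepsilon)^2$ and suppose $2LS_*\le e_*$. Start with $e_0=\ell_0$ and $z_0=1/4$. At iteration $k$, make an expansion if $e_k<\ell_k$, a contraction if $e_k>L\ell_k$, and a slow step otherwise. As long as $z_k$ satisfies (3.2), induction gives

$$\ell_k/2\le e_k\le2L\ell_0\le e_*.$$

The stated bounds on $G_k$ follow.

To bound the effect of the radial steps, let $P_k:=\max\{0,(1+\varepsilon)^2\ell_k-e_k\}$. Because $(\ell_k)$ is nonincreasing:
- an expansion gives $P_{k+1}\le P_k-(e_{k+1}-e_k)$,
- a contraction gives $P_{k+1}=0$,
- a slow step gives $P_{k+1}\le P_k+C\ell_k^q$, by (3.5).

The total increase of $e$ due to expansions is therefore at most $CS$. Since $e$ stays positive, the total decrease due to contractions is also at most $CS$. With (3.5) and (3.6), we obtain

$$\sum\big(|e_{k+1}-e_k|+|z_{k+1}-z_k|\big)\le CS,$$

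where the sum runs over any initial segment of subscripts $k<N$ on which (3.2) holds. Choose $S_*$ so that $CS_*\le1/8$. Then (3.2) holds for all $k\le N$ by induction, which gives $c(y_k)\ge c(y_0)/2$.

If $N=\infty$, both $(z_k)$ and $(e_k)$ converge, and $\ell_k\to0$. The limit of $(e_k)$ is zero, since otherwise all late steps would be contractions. Thus $y_k\to(0,z_\infty)$ with $z_\infty\ge1/8$. $\square$

**Corollary 3.3.** *For a nonincreasing sequence $(h_k)$ in $]0,1]$, the following are equivalent:*

*(i) $\sum h_k^q=\infty$;*

*(ii) under assumption H, (2.6) holds whenever $\kappa h_kI\le G_k\le(\kappa h_k)^{-1}I$ for some $\kappa>0$ and all $k$;*

*(iii) on problem (3.1), no run with $\kappa h_kI\le G_k\le2I$, for some $\kappa>0$ and all $k$, converges to an infeasible point.*

**Proof.** Theorem 2.2 shows that (i) implies (ii). After decreasing $\kappa$, (ii) implies (iii). If (i) fails, Theorem 3.2, with $\ell_k$ a small multiple of $h_k$, contradicts (iii). $\square$

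The result also has content under Gilbert's own hypothesis. On problem (3.1), consider the starting points of Theorem 3.2 and matrices with $hI\le G_k\le2I$. The worst-case number of iterations needed to halve the infeasibility has exact order $h^{-q}$ as $h\to0$. The lower bound is Theorem 3.2 with $\ell_k=40h/\beta$, and the upper bound is (2.5).

## 4. A lower bound for every search in the plane

We call *plane search* any rule that selects points satisfying

$$y_{k+1}\in y_k+\operatorname{span}(t_k,r_k),\qquad\Theta(y_{k+1})\le\Theta(y_0).\tag{4.1}$$

The rule may be nonmonotone, may use negative coefficients, and may know the problem completely. Exact minimization of $\Theta$ on the plane is one example.

As in the example of Wächter and Biegler (2000) for interior point methods, we block feasibility by a linear relation that no step-size can alter. The difficulty here is to preserve it with bounded matrices that degenerate slowly.

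**Theorem 4.1.** *Let $p>0$, and let $(h_k)$ be nonincreasing in $]0,1]$ with $\sum h_k^2<\infty$. There are a regular problem with $n=4$ and $m=2$, an infeasible point $y_0$ and $\kappa>0$ with the following property. For every plane search, one can choose $G_k$, as a function of $y_0,\dots,y_k$, so that*

$$\kappa h_kI\le G_k\le3I\qquad\text{and}\qquad\chi_k\ge\chi_0\qquad\text{for all }k.$$

**Proof.** *The problem.* For $j\ge0$, let $N_j$ be the number of subscripts $k$ with $h_k>4^{-j-1}$. Exchanging the sums gives $\sum_j16^{-j}N_j\le C\sum_kh_k^2<\infty$.

Let $w_j:=2^{-j}w_0$, with $0<w_0\le1/100$. On $[0,\infty[$, place intervals $I_0,I_1,\dots$ of lengths $1+4w_j^3N_j$, starting at 0 and separated by gaps of length 2. Define $w=w_0$ on $[-1,0]$ and $w=w_j$ on $I_j$. On the gap after $I_j$, let $w$ be $w_j$ times a fixed smooth profile that decreases from 1 to $1/2$, is flat at both ends, and has slope at least $-1/2$.

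Then $w$ is smooth and nonincreasing, $|w'|\le w$, and

$$\int_0^\infty w\le\sum_j(3w_j+4w_j^4N_j)\le1/8$$

for $w_0$ small enough.

For $(u,v)\in\mathbb R^2\times\mathbb R^2$, take

$$f=\varphi_1(u^1)+\varphi_2(u^2),\qquad c=\big(v^1,\ v^2-\eta(u^2)\big),$$

where superscripts on $u$ and $v$ denote components. The three functions are smooth, have bounded derivatives, and satisfy:
- $\varphi_1(x)=1/8+\int_x^\infty w$ for $x\ge-1$, and $\varphi_1\ge0$ has a nondegenerate minimum of value 0 at $-3$,
- $\varphi_2(x)=x^2/2$ for $|x|\le1$, and $\varphi_2(x)>1/2$ otherwise,
- $\eta(x)=0$ for $|x|\le1$, and $\eta(x)=1/(4p)$ for $|x|\ge2$.

Let $A^-$ be the injection into the $v$ variables, and let $Z^-\sigma=(\sigma,0,\eta'(u^2)\sigma^2)$. The problem is regular. Start at $u=0$, $v=(1/(4p),0)$. Then $\Theta(y_0)\le1/2$, so (4.1) forces $|u^2|\le1$ at every iterate.

*The linear relation.* We shall always choose $\sigma_k$ with second component $\pm4$. Then

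$$t_k=(\sigma_k,0,0),\qquad r_k=-\big(0,\ 0,\ v^1,\ v^2-1/(4p)\big).$$

Both vectors preserve the relation $v^1+v^2=1/(4p)$. Hence $\chi_k\ge1/(4p)=\chi_0$ for all $k$.

*The matrices.* We group the iterations in phases. During a phase, $u$ stays on a fixed line. A phase starts at a point $\bar u$ with

$$\bar u^1\ge0,\qquad|\bar u^2|\le2\bar w^2,\qquad\text{where }\bar w:=w(\bar u^1).\tag{4.2}$$

This holds at $y_0$. Let $d:=(\bar w,\epsilon)$, where $\epsilon=\pm1$ and $\epsilon\bar u^2\le0$.

An iterate of the form $u=\bar u+\tau d$ has $|\tau|\le2$. Hence $|u^1-\bar u^1|\le1/50$ and $0.9\bar w\le w(u^1)\le1.1\bar w$. At such a point $g=(-w(u^1),u^2)$, and the slope along $d$ is

$$D:=g^Td=\epsilon u^2-\bar w\,w(u^1)=\tau-|\bar u^2|-\bar w\,w(u^1).\tag{4.3}$$

At the start of the phase, $|D|\ge\bar w^2$. As long as $|D|\ge\bar w^2/2$, take $\sigma=-4\operatorname{sign}(D)\,d$. Then $\delta=4|D|\ge2\bar w^2$ and $\|\sigma\|^2\le17$. By (4.3), $|u^2|\le3.2|D|$, so

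$$\|g\|^2\le1.21\bar w^2+|u^2|\le6|D|=1.5\,\delta.$$

Lemma 3.1 realizes this step with

$$(\bar w^2/17)I\le G\le3I.\tag{4.4}$$

A new phase starts at the first iterate, if any, with $|D|<\bar w^2/2$. There, (4.3) gives $0<\tau\le4\bar w^2$ and $|u^2|\le1.6\bar w^2\le2w(u^1)^2$. So (4.2) is restored, and the completed phase has increased $\bar u^1$ by at most $4\bar w^3<1$.

*Counting the phases.* At least $N_j$ phases are thus needed for $\bar u^1$ to cross $I_j$, and each contains at least one iteration. If $w_{j+1}\le\bar w<w_j$ at iteration $k$, then $k\ge N_j$. Consequently

$$h_k\le4^{-j-1}\le\bar w^2/w_0^2.$$

The bound $h_k\le\bar w^2/w_0^2$ also holds when $\bar w=w_0$. By (4.4), we may take $\kappa=w_0^2/17$. $\square$

Unlike (3.1), this problem depends on $(h_k)$, and its iterates need not be bounded.

The obstruction comes from $r_k$, which mixes the infeasibility at $y_k$ with the error made along $t_k$. It disappears if the vector $s_k$ of (2.2) is also available. Treating restoration separately is not a new idea: see Gilbert (1986) and Martínez and Pilotta (2000). We record a simple version for comparison.

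If $\rho=1$ passes (1.3), accept it as before. Otherwise, backtrack separately until

$$\Theta(y_k+\rho t_k)\le\Theta(y_k)-\alpha\rho\delta_k,\qquad\Theta(y_k+\tau s_k)\le\Theta(y_k)-\alpha\tau\pi_k\chi_k,$$

and keep the point with the smaller value of $\Theta$. No further linearization is needed.

**Proposition 4.2.** *Under the hypotheses of Lemma 2.1, the modified algorithm satisfies*

$$\sum_k\Big(\chi_k+\frac{h_k}{M_k}\|g(y_k)\|^2\Big)\le C.$$

*In particular $\chi_k\to0$ for arbitrary positive definite matrices. For bounded matrices, $\sum h_k=\infty$ implies (2.6).*

**Proof.** An accepted unit step decreases $\Theta$ by at least $\alpha(\delta_k+\underline p\chi_k)$. Otherwise, (2.3) with $\tau=\tau'=0$ shows that the first search ends with $\rho\ge h_k/C$. With $\rho=\tau'=0$, it shows that the second ends with $\tau\ge1/C$. In all cases $\Theta$ decreases by at least $(\chi_k+h_k\delta_k)/C$, and we sum over $k$. $\square$

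## 5. A stable failure of the BFGS update

The matrices used so far were chosen to defeat the search. We now generate them by the first update scheme of Gilbert (1987, formulas (6.20), (6.22) and (6.23)), which follows Coleman and Conn (1984). It applies the BFGS formula to $\sigma_k$ and $\gamma_k:=g(y_k+t_k)-g(y_k)$. When $n-m=1$, it reads

$$G_{k+1}=\gamma_k/\sigma_k.\tag{5.1}$$

**Theorem 5.1.** *For all $a>1$, $\alpha\in\,]0,1/2[$, $\beta\in\,]0,1[$ and $p>0$, there are a regular problem in $\mathbb R^2$,*

$$\min\{\varphi(u):v=0\},$$

*and a nonempty open set of data $(y_0,G_0)$ from which algorithm RQN with the update (5.1) converges to an infeasible point. The condition $\gamma_k\sigma_k>0$ holds at every iteration of these runs.*

**Proof.** We take $A^-=(0,1)^T$ and $Z^-=(1,0)^T$.

*A reference sequence.* Choose $\theta\in\,]0,1[$ so that $\xi:=1+\theta$ satisfies $2\beta(1-\alpha)<\xi<2(1-\alpha)$. Let $\mu\le\theta^2/4$ be a power of $\beta$. Let $\bar\rho_0$ be another power of $\beta$, to be taken small. Set

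$$\bar\rho_k=\mu^k\bar\rho_0,\qquad\bar u_k=(-\theta)^k/4,\qquad\bar G_k=\bar\rho_k/\xi,\qquad\bar\sigma_k=-\bar u_k/\bar G_k.$$

The $\bar\sigma_k$ alternate in sign, and their moduli grow by the factor $Q:=\theta/\mu\ge4$.

With $E:=\xi/\theta$, define

$$J(\zeta):=\begin{pmatrix}1&E\\ \zeta-1/\mu&\zeta\end{pmatrix}.$$

For $\zeta_0:=\xi/\mu$, we have $J(\zeta_0)=(1,Q)^T(1,E)$. The scalar $(1,E)J(\zeta)(1,Q)^T$ is affine in $\zeta$, with slope $E(1+Q)\ne0$. Let $\zeta_1$ be its root. Then

$$J(\zeta_0)J(\zeta_1)J(\zeta_0)=0.\tag{5.2}$$

Extend $(\zeta_k)$ with period 2. This alternation will provide stability, in the manner of periodic output feedback (Aeyels and Willems (1992)).

*The objective.* Fix $\varepsilon\in\,]0,1/20]$ with $\mu|\zeta_k-1|\varepsilon\le1$ for all $k$. Take $\bar\rho_0$ so small that $|\bar\sigma_0|\ge1/\varepsilon$. On $I_k:=\{x:|x/\bar\sigma_k-1|\le\varepsilon\}$, prescribe

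$$\varphi'(x)=\bar u_k\big[1-\mu+\mu(\zeta_k-1)(x/\bar\sigma_k-1)\big].\tag{5.3}$$

Let $\varphi(x)=x^2/2$ on $[-1,1]$. Let $\varphi'(x)=2\operatorname{sign}x$ when $|x|\ge3$ and $x$ is at distance at least 1 from every $I_k$. Join these pieces with fixed smooth cutoffs, keeping $|\varphi'|\le2$ everywhere and $x\varphi'(x)>0$ for $1\le|x|\le3$. All derivatives of $\varphi$ are then bounded.

The intervals $I_k$ enlarged by 1 do not meet $]-18,18[$, and they fill less than a quarter of any segment from 0 to $x$. It follows that $\varphi(x)>1/2$ for $|x|>1$. The problem is regular, with global solution at the origin.

*The step-size.* Write $U_k:=u_k/\bar u_k$ and $W_k:=\bar G_k/G_k$. Fix $\xi_1$ and $\xi_2$ with

$$\max\{1,2\beta(1-\alpha)\}<\xi_1<\xi<\xi_2<2(1-\alpha).$$

Let $\mathcal N$ be a neighborhood of $(1,1)$ on which $1/2<U<2$, $\xi_1<\xi W<\xi_2$ and $|UW-1|<\varepsilon/2$.

Suppose that $(U_k,W_k)\in\mathcal N$ and $0<pv_k<1/4$. Then $\Theta(y_k)<1/2$, so trials with $|u_k+\rho\sigma_k|>1$ are rejected. For the other trials, (1.3) becomes

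$$\frac{u_k^2}{G_k}\Big(\frac{\rho}{2G_k}-(1-\alpha)\Big)\le(1-\alpha)\rho^{a-1}pv_k.\tag{5.4}$$

For $\rho=\bar\rho_k$, we have $\rho/G_k=\xi W_k$. The trial then satisfies $|u_k+\rho\sigma_k|<1$, and the left hand side of (5.4) is negative.

For $\rho\ge\bar\rho_k/\beta$, the parenthesis is at least $\xi_1/(2\beta)-(1-\alpha)>0$, and $u_k^2/G_k\ge1/(64\bar\rho_0)$. The right hand side is at most $1/4$, so (5.4) fails if $\bar\rho_0$ is small. Thus $\rho_k=\bar\rho_k$.

*Stability.* We have $(u_k+\sigma_k)/\bar\sigma_k=U_k(W_k-\bar G_k)$. Hence $u_k+\sigma_k\in I_k$ if $\bar G_0\le\varepsilon/4$. By (5.1) and (5.3),

$$U_{k+1}=\frac{U_k(\xi W_k-1)}\theta,\qquad W_{k+1}=\frac{U_kW_k}{1+(U_k-1)/\mu-(\zeta_k-1)\big(U_k(W_k-\bar G_k)-1\big)}.\tag{5.5}$$

If $\bar G_k$ is replaced by 0, this map fixes $(1,1)$ and has derivative $J(\zeta_k)$ there. By (5.2), the composition of four consecutive such maps, starting at an even subscript, has derivative zero at $(1,1)$. It therefore sends a small closed ball $B$ centered at $(1,1)$ into the ball of half the radius. We take $B$ so small that it and its intermediate images lie in the interior of $\mathcal N$.

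The ball $B$ does not depend on $\bar\rho_0$, and $0<\bar G_k\le\bar\rho_0$. By uniform continuity, for $\bar\rho_0$ small the true four-step maps also send $B$ into $B$, with intermediate images in $\mathcal N$.

Now let $(U_0,W_0)$ be interior to $B$ and let $0<pv_0<1/4$. These conditions define an open set of data. By induction, $(U_k,W_k)\in\mathcal N$ and $\rho_k=\bar\rho_k$ for all $k$. So $G_{k+1}>0$, which means $\gamma_k\sigma_k>0$. Finally $u_k\to0$, while

$$v_k=v_0\prod_{j<k}(1-\bar\rho_j^{\,a})$$

has a positive limit. $\square$

## 6. Conclusion

For nonincreasing eigenvalue bounds, (1.4) is exactly the condition under which algorithm RQN is guaranteed to drive its residual to zero along a subsequence. Every exponent $a\ge2$ gives the condition $\sum h_k^2=\infty$, and no plane search in the sense of (4.1) does better. Exponents $a<2$ require strictly more. For bounded matrices, a separate search along the restoration step computed at $y_k$ brings the requirement back to $\sum h_k=\infty$.

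Some hypothesis on the matrices, or some safeguard, is also needed when they come from the BFGS update along the full tangent step, already with one degree of freedom. Theorem 5.1 does not cover the other scheme of Gilbert (1987), which uses the accepted step and an update criterion. Whether that scheme can fail on an open set of data is not settled here.
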